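# Is bounded regret needed for delay robustness? The Exact Price of Anonymous Rewards in Bandits and RL

Claude

*Autonomous unpublished manuscript*

## Abstract

We study interactive decision making when rewards arrive after unknown random delays and carry no indication of the round that produced them. Kang and Kumar (2024) argued that a consistent algorithm can tolerate a misspecified delay model only if the Graves–Lai constant $\mathcal C(f)$ is zero. They also asked whether $\mathcal C(f)=0$ yields delay-robust bounded regret outside linear problems. We replace this zero-or-impossible picture by an exact constant $\mathcal C_{\rm an}(f)$. It is the value of the Graves–Lai program after each KL divergence is minimized over all couplings of the reward and observation marginals. For finitely many decisions and any compact model class, we give one algorithm, with no delay model, that is consistent under every almost surely finite delay law. The delays may have infinite mean and may depend on the decision, the reward and the observation. At every instance with a unique optimal decision, its regret is at most $(\mathcal C_{\rm an}(f)+o(1))\ln n$. Under regularity conditions, we show that this constant is the best possible in the worst case over delay laws, even for learners that know the law. In structured bandits $\mathcal C_{\rm an}=\mathcal C$, so delay robustness is asymptotically free. With contexts, $\mathcal C_{\rm an}/\mathcal C$ can be arbitrarily large. The two constants nevertheless vanish together, and then our algorithm has bounded regret. This answers the question above for compact classes.

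## 1 Introduction

Decision-Making with Structured Observations (DMSO) [2] covers structured bandits, contextual bandits and episodic reinforcement learning. Each decision produces an observation and a reward. In many applications the observation is immediate, while the reward comes later and cannot be traced to its cause. An advertiser, for instance, sees each visitor at once but may receive purchases only as an unlabeled stream. The learner then loses two links: between a reward and its decision, and between a reward and its observation.

Kang and Kumar [1] asked what this loss costs when the delay model is unreliable. Their negative result (Theorem 4.1 there) says that robustness to any $\epsilon$-contamination of the delay model requires $\mathcal C(f)=0$. Their positive result (Theorem 4.11 there) asserts bounded regret under *cross-informativeness*, which asks every potentially optimal decision to distinguish the truth from every other model. They verify this condition in linear problems and leave the general case open.

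In this paper, we determine the cost exactly. Let $\mathcal C_D(f)$ be the best coefficient of $\ln n$ available to a consistent learner that knows the delay law $D$. Under the conditions of Section 4.1, we prove

$$\mathcal C(f)\ \le\ \mathcal C_D(f)\ \le\ \sup_{D'}\mathcal C_{D'}(f)\ =\ \mathcal C_{\rm an}(f)\ <\ \infty .$$

A single algorithm attains $\mathcal C_{\rm an}(f)$ without knowing $D$ or the horizon. This improves on [1] in three ways.

- **Impossibility is replaced by a sharp lower bound.** Delay-robust consistency is always possible, and $\mathcal C_{\rm an}(f)$ is its price. In particular, the negative conclusion of [1] does not hold in general. Section 5.1 locates the discrepancy.
- **Bounded regret needs neither linearity nor cross-informativeness.** It suffices that $\mathcal C(f)=0$ at the true instance, whatever happens elsewhere in the class.
- **Only one of the two lost links matters.** Losing the link to decisions does not affect the leading term of the regret. Losing the link to observations can multiply it by an arbitrarily large factor.

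### 1.1 Related work

Without delays, the optimal instance-dependent constant goes back to Graves and Lai [3], and [4, 5] treat it for DMSO. Bounded regret is studied in [6] for structured bandits and in [8] for linear contextual bandits. For finite classes, [7] combines bounded regret with constant-factor asymptotic optimality.

For anonymous rewards, [9] obtains logarithmic regret in unstructured bandits when the mean delay is known. The algorithm of [10] needs no such knowledge, but its guarantee requires summable delay tails. Both papers observe only the sum of the arriving rewards, and neither gives the optimal constant. Unrestricted and reward-dependent delays are treated in [11] and recently in [12], but there each arriving reward reveals its arm. We know of no earlier exact constant for DMSO with anonymous rewards.

Several of our ingredients are borrowed.

- The divergence defining $\mathcal C_{\rm an}$ is the exponent of zero-rate distributed testing [13, 14], and its dual form is familiar from the Schrödinger problem [18]. Related quantities arise in testing from unlabeled data [15, 16]. Samples whose pairing has been erased are known as broken samples [17].
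- Playing a decision in long blocks to dilute foreign rewards comes from [9, 10].
- The pattern of estimating, testing and falling back comes from [19, 4].
- Learning a delay law from second moments of counts is an idea from queueing statistics [20, 21].

The main new steps are an observable bound on misattribution that needs no tail assumption, a test that uses it without losing the leading constant, and a matching lower bound against adaptive learners.

## 2 Preliminaries

### 2.1 Decision-Making with Structured Observations

The decision set $\Pi$ is finite, with $K=|\Pi|\ge2$. The reward space $\mathcal R\subseteq\mathbb R$ is closed and the observation space $\mathcal O$ is Polish. A model $f$ assigns to each $\pi\in\Pi$ a law $f_\pi$ on $\mathcal R\times\mathcal O$, with mean reward $\mu_{f_\pi}$. The learner knows a class $\mathcal F$ containing the true model. We write $P\phi=\int\phi\,dP$.

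**Assumption 2.1.** $\mathcal F$ is compact in the weak topology, and each map $g\mapsto\mu_{g_\pi}$ is finite and continuous on $\mathcal F$.

This assumption is in force throughout, and it is the only one our algorithm needs. The next one is used only where it is named.

**Assumption 2.2.** For all $f\in\mathcal F$ and $\pi\in\Pi$, the map $g\mapsto D_{\rm KL}(f_\pi\|g_\pi)$ is finite and continuous on $\mathcal F$.

Both hold, for example, for finite classes with finite means and divergences. They also hold for bandits, and for contextual bandits with a fixed law on finitely many contexts, when the noise is standard Gaussian and the set of mean functions is compact.

### 2.2 Learning Algorithms and Regret

An algorithm chooses $\pi_t$ from past feedback and private randomness, without knowing the horizon. Let $\Delta_f(\pi)=\max_{\pi'}\mu_{f_{\pi'}}-\mu_{f_\pi}$, and let $N_\pi(n)$ count the plays of $\pi$ in $n$ rounds. The regret is

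$$\mathrm{Reg}_f(n)=\sum_\pi\Delta_f(\pi)\,\mathbb E_fN_\pi(n).$$

An algorithm is *consistent* if $\mathrm{Reg}_f(n)=o(n^p)$ for all $p>0$ and $f\in\mathcal F$. When $f$ has a unique optimal decision, we call it $\pi_f$.

### 2.3 The Graves–Lai Constant

Let $\mathrm{Alt}(\sigma)$ be the closure of $\{g\in\mathcal F:\Delta_g(\sigma)>0\}$. For $f$ with a unique optimal decision, the confusing models are

$$B(f)=\{g\in \mathrm{Alt}(\pi_f):g_{\pi_f}=f_{\pi_f}\},\qquad B^\circ(f)=\{g\in B(f):\Delta_g(\pi_f)>0\}.$$

The set $B(f)$ is compact. With the convention $0\cdot\infty=0$, the Graves–Lai constant is

$$\mathcal C(f)=\inf_{w\ge0}\Big\{\sum_{\pi\ne\pi_f}w_\pi\Delta_f(\pi)\ :\ \sum_{\pi\ne\pi_f}w_\pi D_{\rm KL}(f_\pi\|g_\pi)\ge1\ \ \forall g\in B(f)\Big\}.\tag{1}$$

The version in [1, 4] imposes a constraint for every $g$ under which $\pi_f$ is suboptimal, and allows an arbitrarily large finite weight on $\pi_f$. Under Assumption 2.2 the two versions agree. Their constraints extend to $B(f)$ by continuity. Conversely, a strictly feasible $w$ in (1) is feasible on a neighborhood of $B(f)$. On the compact remainder of $\mathrm{Alt}(\pi_f)$, the divergence at $\pi_f$ is bounded away from zero, so a large weight on $\pi_f$ suffices there.

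### 2.4 The Marginal Divergence

For laws $P,Q$ on $\mathcal R\times\mathcal O$, define

$$I(P\|Q)=\min\{D_{\rm KL}(\nu\|Q):\ \nu\text{ has the same reward and observation marginals as }P\}.$$

This is at most $D_{\rm KL}(P\|Q)$ and at least the divergence between the reward marginals.

**Lemma 2.3 (Test functions).** *There are bounded continuous functions $a_i$ on $\mathcal R$ and $b_i$ on $\mathcal O$, for $i\ge1$, with the following properties. Put $\phi_i(r,o)=a_i(r)+b_i(o)$ and $M_i=1+\|a_i\|_\infty+\|b_i\|_\infty$.*

1. *$I(P\|Q)=\sup_i\{P\phi_i-\ln Qe^{\phi_i}\}$ for all $P,Q$.*
2. *The numbers $Pa_i$ determine the reward marginal of $P$, and the numbers $P(a_ib_i)$ determine $P$.*
3. *$M_i\le1+\ln i$. In particular $\phi_1=0$.*

*Proof.* As a function of the pair of marginals, $I(\cdot\|Q)$ is convex. Its level sets are weakly compact, being continuous images of those of $D_{\rm KL}(\cdot\|Q)$. Its conjugate at a bounded continuous pair $(a,b)$ is
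$$\sup_\nu\{\nu(a+b)-D_{\rm KL}(\nu\|Q)\}=\ln Qe^{a+b}.$$
The Fenchel–Moreau theorem gives property 1 with the supremum over all such pairs. Each term is continuous in $(P,Q)$ on a separable metrizable space, so by the Lindelöf property countably many pairs suffice. For property 2, add all pairs from two countable families that determine finite signed measures on $\mathcal R$ and on $\mathcal O$. For property 3, insert zero pairs into the sequence. ∎

## 3 Main Model: Anonymous Rewards with Arbitrary Delays

A *delay law* $D$ consists of kernels $D_\pi(\cdot\mid r,o)$ on $\{0,1,2,\dots\}$. In round $t$, nature draws $(r_t,o_t)\sim f_{\pi_t}$ and $d_t\sim D_{\pi_t}(\cdot\mid r_t,o_t)$. The learner sees $o_t$ and the unlabeled multiset $R_t=\{r_s:s+d_s=t\}$. This is the feedback of [1], with the delay also allowed to depend on the outcome. Every reward arrives eventually, and we assume nothing else about the tails.

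**Definition 3.1.** An algorithm is *universally delay robust* if it is consistent under every delay law.

Such an algorithm is $\epsilon$-delay robust in the sense of [1], for every $\epsilon$ and every nominal delay model.

We realize the process on a table of independent triples $(r_{t,\pi},o_{t,\pi},d_{t,\pi})$, of which round $t$ uses entry $(t,\pi_t)$. Let

$$\tau_\pi(m)=\mathbb E\min(d_{1,\pi},m)/m .$$

This decreases to $0$ as $m\to\infty$, though possibly very slowly.

**Lemma 3.2 (Long windows are almost clean).** *Fix $t_0\ge1$, a decision $\pi$ and an interval $J$ of $m$ rounds. Let*
$$F^\pi(J)=\#\{t_0\le t<\min J:\ t+d_{t,\pi}\in J\},\qquad L^\pi(J)=\#\{t\in J:\ t+d_{t,\pi}\notin J\}.$$
*Then $\mathbb EF^\pi(J)\le \mathbb EL^\pi(J)=m\tau_\pi(m)$. For $0<\gamma\le1$, each count deviates from its mean by more than $\gamma m$ with probability at most $2e^{-\gamma^2m/3}$.*

*Proof.* The $j$th round of $J$ contributes at most $\mathbb P(d\ge j)$ to $\mathbb EF^\pi(J)$. The $j$th round from the end contributes exactly $\mathbb P(d\ge j)$ to $\mathbb EL^\pi(J)$. Both counts are sums of independent Bernoulli variables with total mean at most $m$, so Bernstein's inequality applies. ∎

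**Definition 3.3.** Let $f$ have a unique optimal decision. The *anonymous Graves–Lai constant* is

$$\mathcal C_{\rm an}(f)=\inf_{w\ge0}\Big\{\sum_{\pi\ne\pi_f}w_\pi\Delta_f(\pi)\ :\ \sum_{\pi\ne\pi_f}w_\pi I(f_\pi\|g_\pi)\ge1\ \ \forall g\in B(f)\Big\}.\tag{2}$$

We also let $\mathcal C_D(f)$ be the infimum of $\liminf_n\mathrm{Reg}_f(n)/\ln n$ under $D$, over all algorithms that are consistent under $D$. These algorithms may depend on $D$.

The set $B(f)$ in (2) still requires equality of *joint* laws at $\pi_f$. The optimal decision is played about $n$ times, which is enough to recover its joint law from faint correlations. The other decisions are played about $\ln n$ times, and for them only the marginals count.

**Lemma 3.4.** *We have $\mathcal C(f)\le\mathcal C_{\rm an}(f)<\infty$, with equality of the two constants if $\mathcal O$ is a single point. Under Assumption 2.2, each constant is zero if and only if $B(f)=\emptyset$.*

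*Proof.* We have $I\le D_{\rm KL}$, with equality when $\mathcal O$ is a point. For $g\in B(f)$, some $\pi\ne\pi_f$ has $\mu_{g_\pi}\ge\mu_{f_{\pi_f}}>\mu_{f_\pi}$, so $\sum_{\pi\neq\pi_f} I(f_\pi\|g_\pi)>0$. This sum is lower semicontinuous by Lemma 2.3, hence bounded away from zero on $B(f)$. Thus (2) is feasible. Finally, a single constraint with finite coefficients forces a positive value. ∎

## 4 Main Results

### 4.1 Negative Result: Anonymity Can Cost $\mathcal C_{\rm an}(f)\ln n$

Call $f$ *regular* if it has a unique optimal decision and every $g\in B(f)$ is a limit of models $g^j\in B^\circ(f)$ with $I(f_\pi\|g^j_\pi)\to I(f_\pi\|g_\pi)$ for all $\pi$.

If every model in $\mathcal F$ has a unique optimal decision, as assumed in [4], then $B(f)=B^\circ(f)$ and every $f$ is regular. In an unstructured Gaussian bandit with means in $[0,1]$, every $f$ with a unique best mean below $1$ is regular.

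**Assumption 4.1 (Common support).** $\mathcal O$ is finite. The conditional reward laws $g_\pi(\cdot\mid x)$, over all $g\in\mathcal F$, $\pi\in\Pi$ and $x$ with $g_\pi(o=x)>0$, are mutually absolutely continuous.

This prevents the value of a reward from serving as its label.

For an integer $W\ge2$, let $D^W$ be the law of $W+\Gamma$, where $\mathbb P(\Gamma\ge j)=(1-W^{-2})^j$. This delay is independent of the decision and the outcome, and it has an exponential tail.

**Theorem 4.2.** *Let Assumption 2.2 hold and let $f$ be regular. Then $\mathcal C_D(f)\ge\mathcal C(f)$ for every delay law $D$. If Assumption 4.1 also holds, then*
$$\liminf_{W\to\infty}\mathcal C_{D^W}(f)\ \ge\ \mathcal C_{\rm an}(f).$$

The proof is in Appendix A. By memorylessness, $D^W$ reveals little more than the multiset of rewards from each batch of $W$ rounds. If the learner explores often in a batch, it obtains broken samples, worth $I(f_\pi\|g_\pi)$ per play. If it explores rarely, the exploratory rewards are hidden among those of $\pi_f$.

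### 4.2 Positive Result: One Algorithm Attains $\mathcal C_{\rm an}(f)$ under All Delays

**Theorem 4.3.** *Under Assumption 2.1, Algorithm 1 below, whose only input is $\mathcal F$, satisfies the following for every $f\in\mathcal F$ and every delay law.*

1. *$\mathrm{Reg}_f(n)=O(\ln^2n)$. In particular, the algorithm is universally delay robust.*
2. *If $f$ has a unique optimal decision, then $\limsup_n\mathrm{Reg}_f(n)/\ln n\le\mathcal C_{\rm an}(f)$.*
3. *If in addition $B(f)=\emptyset$, then $\sup_n\mathrm{Reg}_f(n)<\infty$.*

Together, the two theorems identify the price of anonymity.

**Corollary 4.4.** *Under Assumptions 2.2 and 4.1, every regular $f$ satisfies*
$$\sup_D\mathcal C_D(f)=\lim_{W\to\infty}\mathcal C_{D^W}(f)=\mathcal C_{\rm an}(f).$$

The algorithm runs in epochs and keeps an incumbent decision $\sigma$. Epoch $k$ uses the parameters

$$T=T_k=\lceil e^{k^2}\rceil,\qquad h=\lceil k^{1/4}\rceil,\qquad \ell=h^2,\qquad \gamma=k^{-1/8},\qquad\lambda=2k+k^{3/4}.$$

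It has two components, calibration and probing.

#### 4.2.1 Calibration

The learner does not know how fast $\tau_\sigma$ decays, so it measures this. It plays $\sigma$ for $T+\ell$ rounds, which we number from $1$. Let $\tilde R_t=R_t$ if $|R_t|\le k^3$, and $\tilde R_t=\emptyset$ otherwise. Write $\langle\cdot\rangle$ for the average over $t=1,\dots,T$. Define

$$V(u)=\Big\langle\Big(\sum_{s=t}^{t+u-1}|\tilde R_s|-u\Big)^2\Big\rangle,\qquad \hat\tau=3\gamma+2\min_{1\le u\le h}\frac{V(u)+1}{u}.$$

The joint law at $\sigma$ is estimated by correlating each observation with the rewards that arrive soon after it. For $i\le k$, put $\alpha_t(i)=\sum_{r\in\tilde R_t}a_i(r)$ and $X_t(i)=\sum_{s=t}^{t+\ell-1}\alpha_s(i)$. Let

$$e_i=\langle b_i(o_t)X_t(i)\rangle-\langle b_i(o_t)\rangle\langle X_t(i)\rangle+\langle b_i(o_t)\rangle\langle\alpha_t(i)\rangle .$$

The alternatives that survive calibration are

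$$G=\{g\in \mathrm{Alt}(\sigma):\ |g_\sigma(a_ib_i)-e_i|\le3M_i^2\hat\tau\ \text{ for all }i\le k\}.$$

#### 4.2.2 Probes

To *probe* $\pi$, the learner draws $U$ uniformly from $\{1,\dots,T\}$, plays $\sigma$ for $U$ rounds, and then plays $\pi$ on a window $J$ of $\ell$ rounds. The random wait makes it unlikely that rewards from earlier epochs or probes land in $J$. With $A_J=\sum_{t\in J}|R_t|$, the probe has scores

$$S_J(i)=\sum_{t\in J}\Big(b_i(o_t)+\sum_{r\in R_t}a_i(r)\Big)-M_i|A_J-\ell|,\qquad i\le k.$$

Given one window $J_\pi$ for each decision, let $z_\pi(i)=|J_\pi|^{-1}\sum_{t\in J_\pi}\sum_{r\in R_t}a_i(r)$. The *fit* to these windows is a measurably chosen minimizer over $g\in\mathcal F$ of

$$\sum_\pi\sum_{i\ge1}2^{-i}\min\{1,|g_\pi a_i-z_\pi(i)|\}.$$

#### 4.2.3 Algorithm Calibrate-Probe-Reset (CPR)

**Algorithm 1.** Start from any $\sigma\in\Pi$ and run the following steps for $k=1,2,\dots$. To *accept* means to end the epoch and keep $\sigma$.

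1. **Calibrate.** Compute $\hat\tau$ and $G$. If $G=\emptyset$, accept.
2. **Pilot.** Probe every $\pi$ once, on a window $J_\pi$. Let $\hat f$ be the fit to these windows, and set
$$x_\pi(i)=\frac{S_{J_\pi}(i)-2M_i|A_{J_\pi}-\ell|}{\ell}-12M_i\hat\tau .$$
3. **Plan.** Choose $\mathbf n\in\{0,\dots,k\}^{\Pi\setminus\{\sigma\}}$ minimizing $\sum_{\pi\neq\sigma} n_\pi\Delta_{\hat f}(\pi)$ subject to
$$\sum_{\pi\ne\sigma}n_\pi\ell\,\max_{i\le k}\big\{x_\pi(i)-\ln g_\pi e^{\phi_i}-\hat\tau e^{2M_i}\big\}\ \ge\ \lambda\qquad\forall g\in G.\tag{3}$$
If no plan is feasible, go to Step 5.
4. **Test.** In a fixed order, probe each $\pi\ne\sigma$ exactly $n_\pi$ times. Accept if, for every $\pi$, each of its test windows has $S_J(i)\ge\ell x_\pi(i)$ for all $i\le k$.
5. **Reset.** Play each decision for $k^3$ consecutive rounds. Replace $\sigma$ by an optimal decision of the fit to these $K$ windows.

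#### 4.2.4 Analysis of algorithm CPR

Fix $f$ and $D$. Let $\mathbb P_k$ denote probability conditional on all table rows and private randomness before epoch $k$. The later rows remain independent with their original laws. We write $\mathrm{poly}(k)$ for a polynomial depending only on $K$. The phrase "large $k$" and all $o(1)$ terms are deterministic, but may depend on $\mathcal F$, $f$ and $D$. The next four lemmas are proved in Appendix B.

**Lemma 4.5 (Calibration).** *There are numbers $\varepsilon_k\to0$ such that, for large $k$, with $\mathbb P_k$-probability at least $1-e^{-k^2}$,*
$$\tau_\sigma(\ell)+\gamma\le\hat\tau\le\varepsilon_k\qquad\text{and}\qquad|e_i-f_\sigma(a_ib_i)|\le3M_i^2\hat\tau\quad\text{for all }i\le k.\tag{4}$$

**Lemma 4.6 (Resets).** *There is $c>0$ such that, for large $k$, epoch $k$ resets to a suboptimal decision with probability at most $e^{-ck^3}$.*

**Lemma 4.7 (A wrong incumbent is rejected).** *For large $k$, if $\Delta_f(\sigma)>0$, then $\mathbb P_k(\text{accept})\le e^{-2k-2}$.*

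**Lemma 4.8 (A correct incumbent is cheap to keep).** *If $\sigma$ is the unique optimal decision, the conditional expected regret of epoch $k$ is at most $2k(\mathcal C_{\rm an}(f)+o(1))$. If also $B(f)=\emptyset$, it is $O(k^3e^{-k^2})$.*

*Proof of Theorem 4.3.* Let $p_k$ be the probability that epoch $k$ starts with a suboptimal incumbent. By Lemmas 4.6 and 4.7, $p_{k+1}\le e^{-2k-2}p_k+e^{-ck^3}$ for large $k$. Thus $q_k=e^{k^2}p_k$ satisfies
$$q_{k+1}\le q_k/e+e^{(k+1)^2-ck^3},$$
and so $q_k=O(2^{-k})$. Epoch $k$ has at most $\mathrm{poly}(k)e^{k^2}$ rounds. The epochs with a suboptimal incumbent therefore contribute finite expected regret in total.

Epoch $k$ has at least $e^{k^2}$ rounds, so the first $n$ rounds meet only epochs $k\le1+\sqrt{\ln n}$. Each epoch spends $O(k^3)$ rounds away from its incumbent, which gives part 1. Since $\sum_{k\le1+\sqrt{\ln n}}2k=(1+o(1))\ln n$, Lemma 4.8 gives parts 2 and 3. ∎

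## 5 Bounded regret and delay robustness in general systems

The following theorem addresses the question left open in [1].

**Theorem 5.1.** *Let Assumption 2.2 hold and let $f$ be regular. The following are equivalent.*

1. *$\mathcal C(f)=0$.*
2. *Algorithm 1 has bounded regret at $f$ under every delay law.*
3. *Under some delay law, some consistent algorithm has regret $o(\ln n)$ at $f$.*

*For the implication from 1 to 2, regularity can be weakened to uniqueness of the optimal decision.*

*Proof.* Statement 1 implies 2 by Lemma 3.4 and Theorem 4.3. Statement 2 implies 3 because Algorithm 1 is consistent. Statement 3 implies 1 by Theorem 4.2. ∎

The size of the bound must depend on the delay law. In a bandit with constant delay $d$, nothing is seen for $d$ rounds. Of two models with different optimal arms, one then suffers regret $\Omega(d)$. So a numerical bound that is free of the delay, such as the one displayed in [1, Theorem 4.11], is not attainable.

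### 5.1 Structured bandits

Without observations, $\mathcal C_{\rm an}=\mathcal C$, and Theorems 4.2 and 4.3 match for each delay law separately.

**Corollary 5.2.** *In a structured bandit satisfying Assumption 2.2, Algorithm 1 has $\mathrm{Reg}_f(n)/\ln n\to\mathcal C(f)$ for every regular $f$ and every delay law.*

Consider two unit-variance Gaussian arms with means in $[0,1]$, and the instance $f=(\frac12,\frac12-\Delta)$. Here $\mathcal C(f)=2/\Delta>0$, yet Algorithm 1 is $\epsilon$-delay robust for every $\epsilon$.

This needs reconciling with [1, Theorem 4.1]. Assumption 4.4 of that paper asks for an alternative that raises a decision's mean to the optimal value while moving it by at most $q(\delta)$. In all the families listed there, $q(\delta)\to0$ as $\delta\to0$. If the assumption is imposed for every $\delta$, it then forces all gaps to be zero. If it is imposed for one $\delta$, the example above with small $\Delta$ is a counterexample. The step that fails is Lemma B.2 of [1], which asserts that a fixed fraction of exploratory feedback is contaminated. By Lemma 3.2, this fraction vanishes over long windows.

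Theorem 5.1 also reaches beyond cross-informativeness. Take three arms and three models, where model $j$ gives arm $j$ the law $\mathrm{Bernoulli}(3/4)$ and the other arms $\mathrm{Bernoulli}(1/4)$. Arm 1 cannot separate models 2 and 3, so cross-informativeness fails. But $\mathcal C\equiv0$, so the regret is bounded at every instance.

### 5.2 Problems with contexts or states

Consider a linear contextual bandit with Gaussian noise, finitely many arms, a fixed full-support law on finitely many contexts, and a compact parameter set in $\mathbb R^d$. Decisions are policies, and the observation is the round's context. Suppose that the true parameter has a unique optimal policy and that the features it selects span $\mathbb R^d$. Then $g_{\pi_f}=f_{\pi_f}$ forces $g=f$, so $B(f)=\emptyset$ and the regret is bounded under all delays. The corresponding result in [1] assumes the spanning condition at every parameter.

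The same reasoning applies to a compact class of episodic MDPs, with the trajectory as observation and the return as reward, whenever the joint law under the unique optimal policy identifies the model.

When $B(f)\neq\emptyset$, anonymity can be expensive.

**Proposition 5.3.** *For $0<\Delta\le1/16$ there is a two-model class, satisfying all the assumptions above, with a regular instance $f$ such that $\mathcal C(f)=\Theta(\Delta)$ and $\sup_D\mathcal C_D(f)=\Theta(1/\Delta)$.*

*Proof.* Let observations be uniform on $\{0,1\}$ and let rewards be Bernoulli. Decision 1 has conditional means $(\frac12,\frac12)$ in both models. Decision 2 has conditional means $(\frac12-\Delta,\frac12-\Delta)$ under $f$ and $(\frac14+\Delta,\frac34+\Delta)$ under $g$. Then $B(f)=\{g\}$ and $D_{\rm KL}(f_2\|g_2)=\Theta(1)$.

The coupling with conditional means $(\frac14-\Delta,\frac34-\Delta)$ shows that $I(f_2\|g_2)=O(\Delta^2)$. Pinsker's inequality for the reward marginals gives $I(f_2\|g_2)\ge8\Delta^2$. Now apply Corollary 4.4. ∎

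## 6 Conclusions

Logarithmic regret survives arbitrary anonymous delays. Its optimal coefficient, in the worst case over delay laws, is the Graves–Lai constant computed from marginals. Bounded regret survives at every regular instance where it was possible without delays.

Our results are asymptotic, and Algorithm 1 is not designed to be computationally efficient. We assume finitely many decisions and a compact class, and our sharp bounds need a unique optimal decision at the true instance. The positive result of [1] does not list these conditions.

Finiteness of the delays cannot be dropped. If a mass $\epsilon$ of rewards may be lost forever, then a $\mathrm{Bernoulli}(p)$ arm that loses successes looks exactly like a $\mathrm{Bernoulli}(p-\epsilon)$ arm that loses failures (compare [11, 12]). It remains open to compute $\mathcal C_D(f)$ for a given $D$ when $\mathcal C(f)<\mathcal C_{\rm an}(f)$.

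## A Proof of Theorem 4.2

Superscripts $r$ and $o$ denote marginals. Let $P^{[m]}$ be the joint law of the multiset of rewards and the multiset of observations in $m$ independent draws from $P$.

### A.1 Two facts about multisets

**Lemma A.1.** *If $\mathcal O$ is finite and $D_{\rm KL}(P\|Q)<\infty$, then $D_{\rm KL}(P^{[m]}\|Q^{[m]})\le mI(P\|Q)+o(m)$.*

*Proof.* Let $\nu$ attain $I(P\|Q)$. Draw i.i.d. triples $(r_j,x_j,y_j)$, $j\le m$, with $(r_j,x_j)\sim P$ and $(r_j,y_j)\sim\nu$. View the pairs $x_j\to y_j$ as edges of a directed multigraph on $\mathcal O$. Delete directed cycles, including loops, until none remains. Let $E$ be the set of surviving indices.

Call the sum over vertices of $|\text{indegree}-\text{outdegree}|$ the imbalance. Deleting a cycle preserves it. In an acyclic graph, deleting a maximal path removes fewer than $|\mathcal O|$ edges and lowers it by $2$. Since $x_j$ and $y_j$ have the same law, the expected imbalance is $O(\sqrt m)$. Hence $\mathbb E|E|=O(\sqrt m)$.

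Put $z_j=x_j$ for $j\in E$, and $z_j=y_j$ otherwise. The heads and the tails of a cycle form the same multiset, so $z$ is a rearrangement of $x$. Thus $(r_j,z_j)_{j\le m}$ also produces the law $P^{[m]}$. With $\mathsf H$ denoting Shannon entropy, data processing gives

$$D_{\rm KL}(P^{[m]}\|Q^{[m]})\le mD_{\rm KL}(P^r\|Q^r)-\mathsf H(z\mid r)+\sum_j\mathbb E[-\ln Q(z_j\mid r_j)].\tag{5}$$

Replacing $z$ by $y$ on the right costs $o(m)$, for two reasons.

- We have $\mathsf H(z\mid r)\ge\mathsf H(y\mid r)-\sum_j\mathsf H(y_j\mid z_j)$. The last sum is $o(m)$ by Fano's inequality and concavity, since $\sum_j\mathbb P(y_j\ne z_j)=O(\sqrt m)$.
- Let $\xi_j=-\ln Q(x_j\mid r_j)\ge0$, whose mean is at most $D_{\rm KL}(P\|Q)+\ln|\mathcal O|$. The last term of (5) exceeds its version with $y$ by at most $\mathbb E\sum_{j\in E}\xi_j$. For every $s>0$ this is at most $s\,\mathbb E|E|+m\,\mathbb E[\xi_1;\xi_1>s]$, so it is $o(m)$.

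With $y$ in place of $z$, the right side of (5) equals $mD_{\rm KL}(\nu\|Q)$. ∎

**Lemma A.2.** *Let $P,Q\ll\rho$ be laws on $\mathcal R$ with $D_{\rm KL}(P\|Q)<\infty$. Let $P_u$ be the law of the multiset formed by one draw from $P$ and $u-1$ draws from $\rho$, all independent. Define $Q_u$ likewise. Then $D_{\rm KL}(P_u\|Q_u)\to0$ as $u\to\infty$.*

*Proof.* Let $p,q$ be the densities with respect to $\rho$. Relative to the multiset of $u$ draws from $\rho$, the two laws have densities $\bar p=u^{-1}\sum_jp(r_j)$ and $\bar q=u^{-1}\sum_jq(r_j)$. The divergence is therefore $\mathbb E\psi(\bar p,\bar q)$, where $\psi(p,q)=p\ln(p/q)-p+q\ge0$. By the strong law, $\psi(\bar p,\bar q)\to0$ almost surely. By convexity, it is at most the average of the integrable i.i.d. variables $\psi(p(r_j),q(r_j))$. It is thus uniformly integrable, and its mean tends to zero. ∎

### A.2 The information available under $D^W$

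Write $\sigma=\pi_f$, and let $P_{f,n}$ be the law of the learner's history over $n$ rounds.

**Lemma A.3.** *Let Assumptions 2.2 and 4.1 hold, and fix $g\in B^\circ(f)$ and $\delta>0$. For all large $W$, every algorithm and every multiple $n$ of $W$, under $D^W$,*
$$D_{\rm KL}(P_{f,n}\|P_{g,n})\le\sum_{\pi\ne\sigma}\mathbb E_fN_\pi(n)\,\big(I(f_\pi\|g_\pi)+\delta\big).$$

*Proof.* **A stronger feedback.** Divide time into batches $(bW,(b+1)W]$. No reward arrives within its own batch. Call round $s$ of batch $b$ *early* if $s+d_s<(b+2)W$, and *late* otherwise. Each round is early with probability at most $1/W$. The set of early rounds is independent of the batch's decisions and outcomes. By memorylessness, the arrival times of the late rounds are i.i.d. copies of $(b+2)W+\Gamma$.

The true feedback can therefore be simulated, without knowing the model, from the following feedback. Observations are immediate. At the end of each batch, the learner receives the set of early rounds, their labeled rewards, and the multiset of late rewards. By data processing and the chain rule, it suffices to prove the bound for one batch of this feedback, conditional on the past and on all private randomness.

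**Decomposition.** Let $N_\pi$ count the plays of $\pi$ in the batch, and let $N=\sum_{\pi\ne\sigma}N_\pi$. Let $c<\infty$ be the largest value of $D_{\rm KL}(f_\pi(\cdot\mid x)\|g_\pi(\cdot\mid x))$ over $\pi$ and $x$ with $f^o_\pi(x)>0$. Since $f_\sigma=g_\sigma$, the divergence of the batch is at most

$$\sum_{\pi\ne\sigma}\mathbb EN_\pi\,D_{\rm KL}(f^o_\pi\|g^o_\pi)+\frac cW\,\mathbb EN+\mathbb EH.\tag{6}$$

Here $H$ is the divergence of the late multiset, given the decisions, the observations and the early set. Splitting the late rounds into groups and revealing one multiset per group can only increase it. In particular $H\le cN$. Fix integers $m$ and $N_0$.

**Batches with $N\ge N_0$.** For each $\pi\ne\sigma$, split its late rounds in time order into groups of $m$. Condition on the early set, and generate the observations of these rounds from an infinite i.i.d. stack for each $\pi$. Let $H_{\pi,j}\ge0$ be the divergence of the reward multiset given the $j$th set of $m$ observations in the stack. By the chain rule,

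$$\mathbb EH_{\pi,j}=\eta_\pi:=D_{\rm KL}(f_\pi^{[m]}\|g_\pi^{[m]})-mD_{\rm KL}(f^o_\pi\|g^o_\pi).$$

The first group and the final incomplete group contribute at most $2mc$ together. The others contribute at most
$$\sum_{j\ge2}H_{\pi,j}\,\mathbf 1\{\text{group }j-1\text{ is completed}\}.$$
Each indicator is determined without reading the $j$th set of observations, so it is independent of $H_{\pi,j}$. The indicators sum to at most $N_\pi/m$. Using $\mathbb P(N\ge N_0)\le\mathbb EN/N_0$, we obtain

$$\mathbb E[H;N\ge N_0]\le\sum_{\pi\ne\sigma}\frac{\eta_\pi}m\,\mathbb EN_\pi+\frac{2Kmc}{N_0}\,\mathbb EN.\tag{7}$$

**Batches with $N<N_0$.** Condition on the decisions and observations. Some pair $(\sigma,x)$ occurs in at least $(W-N_0)/|\mathcal O|$ rounds. By Markov's inequality, at most $\sqrt W$ rounds are early, except with probability $W^{-1/2}$. When this holds, each late round with $\pi\ne\sigma$ can be grouped with its own set of
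$$\Big\lfloor\frac{(W-N_0)/|\mathcal O|-\sqrt W}{N_0}\Big\rfloor$$
late rounds of type $(\sigma,x)$. Assumption 4.1 lets us apply Lemma A.2 to each group, with $\rho=f_\sigma(\cdot\mid x)=g_\sigma(\cdot\mid x)$. Only finitely many triples of laws occur. Hence there are numbers $\zeta_W\to0$, for fixed $N_0$, such that

$$\mathbb E[H;N<N_0]\le(\zeta_W+cW^{-1/2})\,\mathbb EN.\tag{8}$$

Substitute (7) and (8) into (6). Choose $m$ large using Lemma A.1, then $N_0$ large, and then $W$ large. ∎

### A.3 Completing the proof

Take an algorithm that is consistent under $D$, and let $g\in B^\circ(f)$. The event $\{N_\sigma(n)\ge n/2\}$ has probability $1-o(1)$ under $f$ and at most $n^{-1+o(1)}$ under $g$. Data processing gives the usual inequality

$$D_{\rm KL}(P_{f,n}\|P_{g,n})\ge(1-o(1))\ln n.\tag{9}$$

Suppose that $\liminf_n\mathrm{Reg}_f(n)/\ln n$ is finite. Along a subsequence attaining it, $(\mathbb E_fN_\pi(n)/\ln n)_{\pi\ne\sigma}$ has a limit point $w$. The lower limit equals $\sum_\pi w_\pi\Delta_f(\pi)$. Call $w$ an allocation of the algorithm.

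Delayed feedback can be simulated from immediate feedback. So the left side of (9) is at most $\sum_\pi\mathbb E_fN_\pi(n)D_{\rm KL}(f_\pi\|g_\pi)$. Thus $w$ satisfies the constraints of (1) on $B^\circ(f)$, and on $B(f)$ by regularity and continuity. This proves $\mathcal C_D(f)\ge\mathcal C(f)$.

Suppose that the second claim fails. Then there are $W_j\to\infty$ and algorithms consistent under $D^{W_j}$ whose allocations $w^j$ cost at most some $c'<\mathcal C_{\rm an}(f)$. Pass to a subsequence with $w^j\to w$. Fix $g\in B^\circ(f)$ and $\delta>0$. Apply (9) and Lemma A.3 at the largest multiple of $W_j$ not exceeding $n$. For large $j$ this gives
$$\sum_{\pi\neq\sigma} w^j_\pi\big(I(f_\pi\|g_\pi)+\delta\big)\ge1.$$
Let $j\to\infty$ and then $\delta\to0$. The vector $w$ satisfies the constraints of (2) on $B^\circ(f)$, and on $B(f)$ by regularity. Its cost is at most $c'$, a contradiction. ∎

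## B Proofs of Lemmas 4.5–4.8

At most $\mathrm{poly}(k)T_{k-1}\le\mathrm{poly}(k)e^{-2k}T$ rounds precede epoch $k$. We use this repeatedly.

### B.1 Proof of Lemma 4.5

Define the *ideal* calibration by deleting all rewards generated before the epoch and omitting the truncation at $k^3$.

**Concentration.** Each average $\langle\cdot\rangle$ in Section 4.2.1 has terms bounded by $\mathrm{poly}(k)$. Each term depends on the feedback of at most $\ell$ consecutive rounds. We compare such an average with its ideal expectation in three steps.

- Deleting the old rewards changes the feedback of at most $\mathrm{poly}(k)e^{-2k}T$ rounds. It therefore changes the average by at most $\mathrm{poly}(k)e^{-2k}$.
- After deletion, the average is a function of $T+\ell$ independent triples. Changing one triple alters the feedback of at most three rounds, and hence the average by at most $\mathrm{poly}(k)/T$. By McDiarmid's inequality, a deviation of $e^{-k}/3$ from the mean has probability at most $2\exp(-Te^{-2k}/\mathrm{poly}(k))$.
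- After deletion, $|R_t|$ is a sum of independent Bernoulli variables with total mean at most $1$. Thus $\mathbb P_k(|R_t|>k^3)\le e^{e-1-k^3}$. The untruncated average is at most $\mathrm{poly}(k)T^2$ in absolute value, so truncation changes its mean by at most $\mathrm{poly}(k)T^3e^{-k^3}$.

There are $O(k)$ averages. For large $k$, with probability at least $1-e^{-k^2}$, all are within $e^{-k}$ of their ideal expectations. We work on this event.

**The bounds on $\hat\tau$.** Let $d,d'$ be independent delays of $\sigma$, and put $v(u)=\mathbb E\min(|d-d'|,u)$. For $J=[t,t+u-1]$ and $s\in\mathbb Z$, let $p_s=\mathbb P(s+d\in J)$. Then
$$\sum_sp_s=u,\qquad\sum_sp_s(1-p_s)=\sum_s\mathbb P(s+d\in J,\ s+d'\notin J)=v(u).$$
Put $\beta=\sum_{s\le0}p_s\le u\,\mathbb P(d\ge t)$. The ideal expectation of the $t$th term of $V(u)$ is $\sum_{s\ge1}p_s(1-p_s)+\beta^2$. This lies between $v(u)-\beta+\beta^2\ge v(u)-\frac14$ and $v(u)+u^2\mathbb P(d\ge t)$. Averaging over $t$ gives

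$$v(u)\le V(u)+1\le v(u)+2+u^2\tau_\sigma(T)\qquad(u\le h).\tag{10}$$

For large $k$ we have $\mathbb P(d'\le h)\ge\frac12$, so $v(u)\ge\frac u2\,\mathbb P(d\ge2h)$ for all $u\le h$. Since $\ell=h^2$ and $1/h\le\gamma$,
$$\tau_\sigma(\ell)\le\frac2h+\mathbb P(d\ge2h)\le2\gamma+2\min_{u\le h}\frac{v(u)}u\le\hat\tau-\gamma.$$
By (10), we also have
$$\hat\tau\le3\gamma+2\min_{u\le h}\frac{v(u)+2+u^2\tau_\sigma(T)}{u}.$$
Let $\varepsilon_k$ be the maximum of the right side over $\sigma$. It tends to zero: first fix $u$ and let $k\to\infty$, then use $v(u)/u\to0$.

**The bound on $e_i$.** Drop the index $i$. Distinct rounds are independent, so in the ideal calibration
$$\mathbb E\big[(b(o_t)-f_\sigma b)X_t\big]=\mathbb E\big[(b(o)-f_\sigma b)\,a(r)\mathbf 1\{d<\ell\}\big].$$
This differs from $f_\sigma(ab)-(f_\sigma a)(f_\sigma b)$ by at most $2M^2\mathbb P(d\ge\ell)\le2M^2\tau_\sigma(\ell)$. The ideal expectation of $\langle\alpha_t\rangle$ differs from $f_\sigma a$ by at most $M\tau_\sigma(T)\le M\tau_\sigma(\ell)$. Therefore, for large $k$,
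$$|e-f_\sigma(ab)|\le3M^2\tau_\sigma(\ell)+\mathrm{poly}(k)e^{-k}\le3M^2\hat\tau.\qquad∎$$

### B.2 Proof of Lemma 4.6

**Lemma B.1.** *For each $\eta>0$ there are $i_0$ and $\delta>0$ with the following property. If $|z_\pi(i)-f_\pi a_i|\le\delta$ for all $\pi$ and $i\le i_0$, then every mean reward of the fit is within $\eta$ of the true one.*

*Proof.* Let $\mathrm{dist}(g,z)$ be the objective defining the fit. It is a metric on arrays indexed by $(\pi,i)$, where a model $g$ is represented by $(g_\pi a_i)$. Hence
$$\mathrm{dist}(\hat f,f)\le2\,\mathrm{dist}(f,z)\le2K(\delta+2^{-i_0}).$$
The map $g\mapsto\mathrm{dist}(g,f)$ is continuous, and it vanishes only if $g$ has the reward marginals of $f$. It is therefore bounded away from zero on the compact set of models with some mean at distance at least $\eta$ from the true one. ∎

If $f$ has no positive gap, Lemma 4.6 is trivial. Otherwise take $\eta$ smaller than half the least positive gap, and let $i_0,\delta$ be as in Lemma B.1.

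Fix a decision $\pi$ and a deterministic interval $J$ of length $m=k^3$. If $\pi$ is played throughout $J$, then $mz_\pi(i)$ differs from $\sum_{t\in J}a_i(r_{t,\pi})$ by at most
$$M_i\Big(L^\pi(J)+\sum_{\pi'}F^{\pi'}(J)\Big),$$
where $t_0=1$. These counts have mean $o(m)$. By Lemma 3.2 and Hoeffding's inequality, the accuracy required by Lemma B.1 holds outside a table event of probability $e^{-c'm}$, for some $c'>0$ and large $k$. The reset windows of epoch $k$ start within the first $\mathrm{poly}(k)e^{k^2}$ rounds. A union bound over starting points and decisions finishes the proof. ∎

### B.3 Proof of Lemma 4.7

Draw the waits for all $K(k+1)$ potential probes in advance. They are independent of the table and determine the positions of all probe windows.

**Scores.** For a probe of $\pi$ on $J$, let $Y^\pi_J(i)=\sum_{t\in J}\phi_i(r_{t,\pi},o_{t,\pi})$. Let $F_J$ count the arrivals in $J$ that were generated before $J$, and let $L_J=L^\pi(J)$. Then $A_J-\ell=F_J-L_J$. The sum in the definition of $S_J(i)$ differs from $Y_J^\pi(i)$ by at most $M_i(F_J+L_J)$. Since $F_J+L_J-|F_J-L_J|=2\min(F_J,L_J)$ and $L_J\le\ell$,

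$$Y^\pi_J(i)-2M_i(F_J+L_J)\le S_J(i)\le Y^\pi_J(i)+2M_i\min(F_J,\ell).\tag{11}$$

**Stray rewards.** Say that a probe is *hit* if its window receives a reward generated in an earlier epoch or in an earlier probe window. There are at most $\mathrm{poly}(k)e^{-2k}T$ such rewards. Given the table and the earlier waits, their arrival times are fixed, and each falls in the new window with probability at most $\ell/T$. Hence

$$\mathbb P_k(\text{some probe is hit})\le\mathrm{poly}(k)e^{-2k},\qquad\mathbb P_k(\text{at least two are hit})\le\mathrm{poly}(k)e^{-4k}.\tag{12}$$

From now on, take $t_0$ in Lemma 3.2 to be the first round of the epoch. A probe that is not hit has $F_J\le F^\sigma(J)$.

**An exponential moment.** Fix a plan $\mathbf n$ and indices $\mathbf i=(i_\pi)_{\pi\ne\sigma}$ with $i_\pi\le k$. Let $\mathcal J_\pi$ be the set of test windows that this plan would assign to $\pi$. Whether or not the plan is used, define

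$$Z(\mathbf n,\mathbf i)=\sum_{\pi\ne\sigma}\sum_{J\in\mathcal J_\pi}\Big[Y^\pi_J(i_\pi)-\ell\ln f_\pi e^{\phi_{i_\pi}}+2M_{i_\pi}F^\sigma(J)-\ell\tau_\sigma(\ell)e^{2M_{i_\pi}}\Big].$$

Given the waits, $\mathbb E_ke^{Z(\mathbf n,\mathbf i)}\le1$, for the following reasons.

- The first two terms use only table columns $\pi\ne\sigma$, and the exponential of their sum has mean one.
- The third term uses only column $\sigma$, so it is independent of them. Write $M_J=M_{i_\pi}$ for $J\in\mathcal J_\pi$. The windows are disjoint, so row $t$ contributes the factor
$$1+\sum_{J:\,\min J>t}\mathbb P(t+d_{t,\sigma}\in J)\,(e^{2M_J}-1).$$
By Lemma 3.2, the product over $t$ is at most $\exp\big(\sum_J\ell\tau_\sigma(\ell)e^{2M_J}\big)$. The fourth term cancels this.

**Conclusion.** Suppose that $\Delta_f(\sigma)>0$ and that (4) holds. Then $f\in G$, so acceptance can occur only in Step 4. Suppose that it does, and that at most one probe is hit.

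Let $\mathbf n$ be the plan used, and let $\mathbf i$ attain the maxima in (3) at $g=f$. Every test window of $\pi$ has $S_J(i_\pi)\ge\ell x_\pi(i_\pi)$. Combining this with (3), (11) and $\hat\tau\ge\tau_\sigma(\ell)$ gives
$$Z(\mathbf n,\mathbf i)\ge\lambda-2\ell(1+\ln k),$$
where the subtracted term pays for the possible hit. There are at most $(k+1)^{2K}$ pairs $(\mathbf n,\mathbf i)$. By Markov's inequality, Lemma 4.5 and (12),

$$\mathbb P_k(\text{accept})\le e^{-k^2}+\mathrm{poly}(k)e^{-4k}+(k+1)^{2K}e^{-2k-k^{3/4}+2\ell(1+\ln k)}.$$

Since $\ell\le4\sqrt k$, this is at most $e^{-2k-2}$ for large $k$. ∎

### B.4 Proof of Lemma 4.8

Let $\sigma=\pi_f$.

**The surviving alternatives approach $B(f)$.** Under (4), $G$ is contained in the deterministic set
$$G_k=\{g\in\mathrm{Alt}(\sigma):|g_\sigma(a_ib_i)-f_\sigma(a_ib_i)|\le6M_i^2\varepsilon_k\ \ \forall i\le k\}.$$
By Lemma 2.3, any limit of points $g^j\in G_{k_j}$ with $k_j\to\infty$ lies in $B(f)$. By compactness, each open set containing $B(f)$ therefore contains $G_k$ for large $k$.

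If $B(f)=\emptyset$, then $G_k$ is eventually empty. The epoch then ends in Step 1 with zero regret, except with probability $e^{-k^2}$. Its regret is always $O(k^3)$, which proves the second claim.

**A good event.** Let $\mathcal E$ be the event that (4) holds, that no probe is hit, and that for every potential window $J$, every $\pi$ and every $i\le k$:

- $F^\sigma(J)\le\ell(\tau_\sigma(\ell)+\gamma)$ and $|L^\pi(J)-\ell\tau_\pi(\ell)|\le\gamma\ell$;
- the sums of $\phi_i$ and of $a_i$ over the table entries $(t,\pi)$, $t\in J$, are within $M_i\gamma\ell$ of their means.

We have $\gamma^2\ell\ge k^{1/4}$. Lemmas 3.2 and 4.5, Hoeffding's inequality and (12) give $\mathbb P_k(\mathcal E^c)\le\mathrm{poly}(k)e^{-k^{1/4}/3}$. So $\mathcal E^c$ contributes $o(1)$ to the expected regret. Assume from now on that $\mathcal E$ holds and that $G\ne\emptyset$.

**Every test is passed.** Each probe has $F_J\le\ell\hat\tau$, and $\gamma\le\hat\tau$. By (11), the pilot of $\pi$ satisfies $S_{J_\pi}(i)\le\ell(f_\pi\phi_i+3M_i\hat\tau)$. A test window $J$ of $\pi$ has
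$$L_J\le L_{J_\pi}+2\gamma\ell\le|A_{J_\pi}-\ell|+3\ell\hat\tau .$$
Using (11) again,
$$S_J(i)\ge\ell f_\pi\phi_i-9M_i\ell\hat\tau-2M_i|A_{J_\pi}-\ell|\ge\ell x_\pi(i).$$
Hence there is no reset, provided that some plan is feasible.

**The pilots are accurate.** Each pilot has $|A_J-\ell|\le F_J+L_J=o(\ell)$. For each fixed $i$, it follows that $x_\pi(i)=f_\pi\phi_i+o(1)$ and $z_\pi(i)=f_\pi a_i+o(1)$, uniformly on $\mathcal E$. By Lemma B.1,

$$\Delta_{\hat f}(\pi)=(1+o(1))\Delta_f(\pi)\qquad(\pi\ne\sigma).\tag{13}$$

**A nearly optimal plan is feasible.** Fix $\eta>0$. Choose $w$ with positive entries, with cost at most $\mathcal C_{\rm an}(f)+\eta$, and satisfying all constraints of (2) strictly. The continuous functions
$$\Psi_j(g)=\sum_{\pi\ne\sigma}w_\pi\max_{i\le j}\{f_\pi\phi_i-\ln g_\pi e^{\phi_i}\}$$
increase to $\sum_{\pi\neq\sigma} w_\pi I(f_\pi\|g_\pi)$. The increasing open sets $\{\Psi_j>1+1/j\}$ thus cover the compact set $B(f)$, and one of them contains it. Fix that $j$. For large $k$, the same set contains $G$.

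Take $n_\pi=\lceil2kw_\pi/\ell\rceil$. For large $k$ we have $n_\pi\le k$ and $n_\pi\ell=2kw_\pi(1+o(1))$. Restrict the maxima in (3) to $i\le j$. Uniformly over $g\in G$, the left side of (3) is then at least
$$2k\big(\Psi_j(g)-o(1)\big)\ge2k\big(1+1/j-o(1)\big)\ge\lambda .$$
So this plan is feasible.

The chosen plan has no larger estimated cost. By (13), its regret is at most $2k(\mathcal C_{\rm an}(f)+\eta+o(1))$. The pilots add $O(\ell)=o(k)$, and all other rounds play $\pi_f$. Since $\eta$ was arbitrary, the first claim follows. ∎
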